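\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\Uhat}{\widehat{U}}
\newcommand{\What}{\widehat{W}}
\newcommand{\xihat}{\widehat{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dK}{d_{\mathrm{K}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Near Optimality of Post-Processing for Equalized Odds}
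\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is lost when an equalized odds predictor is derived from an imperfect score in place of the Bayes optimal regressor. For two classes, two groups and two decisions, Hardt, Price and Srebro bounded the excess loss by $2\sqrt2$ times a conditional Kolmogorov distance. We allow any number of classes, groups and decisions, and we keep equalized odds exact.

With $k$ classes the excess loss is $O((\kappa\delta)^{2/k})$, however many groups and decisions there are. Here $\delta$ is the Le Cam deficiency of the score and $\kappa$ is a condition number of the distribution, which is always finite. For the $L_p$ error of the score the exponent is $2p/(2p+k-2)$. For each fixed $k\ge3$ we prove upper and lower bounds that match in the error, in $\kappa$, and in the numbers of groups and decisions. For $k=2$ the excess loss is at most $\delta$, which gives the original theorem with the optimal constant~$1$.

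The exponents are already attained by probability forecasting under the squared loss.
\end{abstract}

\section{Introduction}

A common way to build a non-discriminating predictor is to train a score with no fairness constraint and adjust it afterwards. Hardt, Price and Srebro~\cite{HPS16} introduced this procedure for \emph{equalized odds}, the requirement that the prediction be independent of the protected attribute given the target. Their near optimality theorem \cite[Theorem~5.6]{HPS16} justifies it. If target, attribute and decision are binary, then any score $\Rhat$ can be adjusted to an equalized odds predictor $\widehat Y$ with
\begin{equation}\label{eq:hps}
\E\ell(\widehat Y,Y)\le \E\ell(Y^*,Y)+2\sqrt2\cdot \dK(\Rhat,R^*)\,.
\end{equation}
Here $Y^*$ is the best of all equalized odds predictors, $R^*$ is the Bayes optimal regressor, and $\dK$ is the conditional Kolmogorov distance.

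Many applications are not binary. A loan may be repaid on time, late or never. Crossing several protected attributes produces many groups. The decision may be an interest rate or a probability forecast. Is a good score still enough?

Two natural arguments fail to answer this. The proof of~\eqref{eq:hps} intersects two line segments in the plane of false and true positive rates. With three classes the groups must agree on an entire confusion matrix, and such segments need not meet. Alternatively, one can treat the error in the score as a perturbation of a linear program. The known bounds of this kind need slack in the fairness constraint, and they say nothing when the constraint is exact.

In this paper, we show that a good score is enough, and we find the exact rate. The linear rate in~\eqref{eq:hps} is the case $k=2$ of a rate with exponent $2/k$, where $k$ is the number of classes. The proof works in the dual, where the decision maker's utility is split into one share per group. An error in the score costs each group an amount proportional to the size of its share. Our main geometric lemma trims the shares until their total size no longer depends on the number of groups.

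\subsection{Summary of our contributions}

Call the excess loss of the best derived equalized odds predictor the \emph{gap} of the score. Suppose there are $k$ classes, $m$ groups and $n$ decisions.
\begin{itemize}
\item We prove that the gap is at most $C(\kappa\delta)^{2/k}$ for an absolute constant~$C$ (Theorem~\ref{thm:main}). The deficiency $\delta$ measures the regret of the score on unconstrained problems. The condition number $\kappa$ is finite for every distribution. For ordinary classification, where $n=k$, the gap is also at most $Ck\kappa\delta$.
\item We determine the worst case completely for each fixed $k\ge3$. For $m,n\ge2$, $L_p$ error at most $\eps$, and condition number at most $\kappa$ (above a constant depending on~$k$), the largest possible gap is
\[
\Theta_k\Big(\min\Big\{1,\ \min\{m,n\}^{1/p}\,\kappa\eps,\ (\kappa\eps)^{\frac{2p}{2p+k-2}}\Big\}\Big)
\]
(Theorems~\ref{thm:main} and~\ref{thm:lower}). For the deficiency, the same formula holds with $p=1$.
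\item For two classes we show that the gap is at most $\delta\le\dK$ for all $m$ and $n$, with no condition number (Theorem~\ref{thm:binary}). The constant $1$ is optimal, and the bound holds for equal opportunity too.
\end{itemize}

We work in the model of~\cite{HPS16}. The joint distribution of score, attribute and target is known, predictors may be randomized, and the attribute is available at prediction time.

\section{Equalized odds and the error of a score}

Let $X$ be the features, $A\in[m]$ the protected attribute and $Y\in[k]$ the target, with $k\ge2$. Every pair $(a,y)$ is assumed to have positive probability. We write $\pi_{ay}=\Pr\{Y=y\mid A=a\}$, and $\E_a$ for expectation given $A=a$. The Bayes optimal regressor is the vector $R^*$ with $R^*_y=\Pr\{Y=y\mid X,A\}$. A \emph{score} $\Rhat$ is a probability vector that is a function of $(X,A)$; any randomness it uses is counted as part of~$X$. When $k=2$ we name the labels $0$ and $1$ and identify a score with its coordinate for label~$1$.

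A \emph{predictor} is a randomized function of $(X,A)$ with values in $[n]$. It is evaluated by a loss $\ell\colon[n]\times[k]\to[0,1]$. Following~\cite{HPS16}, a predictor $Z$ satisfies \emph{equalized odds} if $Z$ is independent of $A$ given $Y$, and it is \emph{derived} if it is a randomized function of $(\Rhat,A)$. For $k=n=2$, it satisfies \emph{equal opportunity} if all groups have the same true positive rate.

\begin{definition}[Gap]
The quantity $\gap(\Rhat)$ is the least expected loss of a derived equalized odds predictor, minus the least expected loss of any equalized odds predictor.
\end{definition}

Upper bounds that do not involve $n$ extend to infinite decision spaces, with infima in place of minima. To see this, split the decisions into finitely many cells on which the loss vector varies arbitrarily little, and replace each decision by a representative of its cell. This preserves equalized odds.

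\subsection{Measures of error}

Define the likelihood ratio vectors
\[
\xi^*_y=R^*_y/\pi_{Ay}\,,\qquad \xihat_y=\Pr\{Y=y\mid\Rhat,A\}/\pi_{Ay}\,.
\]
Then $\xihat=\E[\xi^*\mid\Rhat,A]$ and $\E_a\xi^*=\E_a\xihat=\one$, the all-ones vector. If $w\in\R^k$ is a bounded randomized function of $(X,A)$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\sum_y\E[w_y\mid A=a,Y=y]=\E_a\ip{w}{\xi^*}\,.
\end{equation}
If $w$ is a randomized function of $(\Rhat,A)$, the same holds with $\xihat$ in place of $\xi^*$.

We think of a polytope $K\subset\R^k$ as a menu of payoff vectors. Its value in group $a$ to someone who sees the features, or only the score, is
\[
V_a^*(K)=\E_a\max_{w\in K}\ip{w}{\xi^*}\,,\qquad \Vhat_a(K)=\E_a\max_{w\in K}\ip{w}{\xihat}\,.
\]
Its size is $\osc(K)=\sum_y(\max_{w\in K}w_y-\min_{w\in K}w_y)$.

\begin{definition}[Deficiency and $L_p$ error]
The \emph{deficiency} of $\Rhat$ is the least $\delta\ge0$ such that
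\[
V_a^*(K)\le\Vhat_a(K)+\delta\cdot\osc(K)\qquad\text{for all groups $a$ and all polytopes $K$.}
\]
For $1\le p\le\infty$, its \emph{$L_p$ error} is
\[
\eps_p=\max_a\Big(\E_a\max_y\big|(\Rhat_y-R^*_y)/\pi_{ay}\big|^p\Big)^{1/p},
\]
with the essential supremum when $p=\infty$.
\end{definition}

The number $\delta$ is Le Cam's deficiency~\cite{LC64,Tor91} in the worst group. If $\Rhat$ has excess squared loss at most $\mathcal E$ in every group, then $\eps_2\le\sqrt{\mathcal E}/\min\pi_{ay}$. For $k=2$, the distance in~\eqref{eq:hps} is
\[
\dK(\Rhat,R^*)=\max_{a,y}\sup_{t}\big|\Pr\{\Rhat>t\mid A=a,Y=y\}-\Pr\{R^*>t\mid A=a,Y=y\}\big|\,.
\]
The deficiency is the smallest of these measures.

\begin{lemma}\label{lem:compare}
We have $\delta\le\eps_1\le\eps_p$. If $k=2$, then also $\delta\le\dK(\Rhat,R^*)$.
\end{lemma}
\begin{proof}
Fix $a$ and $K$, and put $\zeta_y=\Rhat_y/\pi_{ay}$. Let $w^*$ and $\widehat w$ be vertices of $K$ maximizing the inner product with $\xi^*$ and with $\zeta$, breaking ties in a fixed order. Since $\widehat w$ is a function of the score, $\Vhat_a(K)\ge\E_a\ip{\widehat w}{\xi^*}$. Moreover,
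\[
\ip{w^*-\widehat w}{\xi^*}\le\ip{w^*-\widehat w}{\xi^*-\zeta}\le\osc(K)\,\|\xi^*-\zeta\|_\infty\,.
\]
Taking expectations gives $\delta\le\eps_1$, and $\eps_1\le\eps_p$ is Jensen's inequality.

For $k=2$ and $r\in[0,1]$, let $w(r)$ be a Pareto optimal vertex of $K$ maximizing $w_0(1-r)/\pi_{a0}+w_1r/\pi_{a1}$. Then $w_0(r)$ is a nonincreasing step function and $w_1(r)$ is a nondecreasing one. By~\eqref{eq:bayes},
\[
V_a^*(K)-\Vhat_a(K)\le\sum_y\E[w_y(R^*)-w_y(\Rhat)\mid A=a,Y=y]\,.
\]
A monotone step function is a constant plus a combination of indicators $\ind\{r>t\}$ and $\ind\{r\ge t\}$, whose total absolute weight is its range. The conditional expectations of each indicator under the two scores differ by at most $\dK$. Hence the right side is at most $\dK\cdot\osc(K)$.
\end{proof}

The last inequality can be far from tight. If $R^*\equiv1/2$ and $\Rhat$ is any other constant, then $\dK=1$ while $\delta=0$.

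\subsection{The condition number}

Call $w,w'\in\R^k$ \emph{equivalent in group $a$} if $\ip{w-w'}{\xi^*}=0$ almost surely given $A=a$. Taking conditional expectations shows that then $\ip{w-w'}{\xihat}=0$ as well. Let $\|w\|_{(a)}$ be the least $\ell_1$ norm of a vector equivalent to~$w$. It equals $\|w\|_1$ whenever the $k$ class-conditional distributions of $X$ in the group are linearly independent.

\begin{definition}[Condition number]
The \emph{condition number} of the distribution is the least $\kappa$ such that $\|w\|_{(a)}\le\kappa\cdot\E_a|\ip{w}{\xi^*}|$ for all $a$ and $w$.
\end{definition}

The two seminorms have the same kernel, so $\kappa$ is finite. It is at least $1$ and does not depend on the score. It is small when the classes can be told apart. For example, suppose some classifier, fair or not, is correct with probability at least $\frac12+\sigma$ given each pair $(a,y)$. If $(c_{yj})$ is its confusion matrix in group $a$, then
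\[
\E_a|\ip{w}{\xi^*}|\ge\sum_j\Big|\sum_yw_yc_{yj}\Big|\ge\sum_y|w_y|(2c_{yy}-1)\ge2\sigma\|w\|_1\,,
\]
so $\kappa\le1/(2\sigma)$.

\section{Comparison with related work}

The closest result is~\eqref{eq:hps}. Woodworth et al.~\cite{WGOS17} show that post-processing can fail when the score is far from Bayes optimal. They also show that a binary predictor violating equalized odds by $\alpha$ can be repaired at cost~$\alpha$. Hou and Zhang~\cite{HZ24} obtain finite-sample minimax rates for binary targets under approximate fairness.

For several classes, Putzel and Lee~\cite{PL22} extend the linear program of~\cite{HPS16}. Xian, Yin and Zhao~\cite{XYZ23} bound the effect of score errors under demographic parity, a constraint that does not involve the target. The closest multi-class guarantee for equalized odds is that of Xian and Zhao~\cite{XZ24}. They allow a violation $\alpha$, and their bound on the excess loss has a factor $1/\alpha$, so it is vacuous at $\alpha=0$. Chzhen, Hebiri and Taturyan~\cite{CHT25} assume strictly feasible constraints. Zhang et al.~\cite{ZLF26} take a positive tolerance and incur a further violation that grows with the score error. The last three papers treat finite samples and attribute-blind prediction, which we do not. For $k\ge3$ and exact equalized odds, we know of no earlier bound that is uniform in the numbers of groups and decisions, and no earlier determination of the rate.

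Our framework comes from the comparison of experiments~\cite{Bla53,LC64,Tor91}. In that language an equalized odds predictor is a common garbling of the experiments of the groups. Experiments with two hypotheses form a lattice under garbling, and those with more do not~\cite{Tor91,BR14}. Our binary theorem is a short step from that classical theory, and the main contribution is the case $k\ge3$.

Lagrangian duality is a standard tool in fair classification; see, for example,~\cite{XZ24}. The one substantial result we import is the polytope approximation theorem of Nasz\'odi, Nazarov and Ryabogin~\cite{NNR20}, which refines those of Dudley~\cite{Dud74} and of Bronshtein and Ivanov~\cite{BI75}. Our lower bounds are built on the sphere and the paraboloid, the usual extremal examples for such approximation.

\section{The geometry of derived predictors}

We now describe the best derived predictor by duality and then show how to trim a dual solution. For a predictor $Z$, let $\gamma_a(Z)$ be the $k\times n$ matrix with entries $\Pr\{Z=j\mid A=a,Y=y\}$. Its $j$th column is $\E_a[\xi^*\ind\{Z=j\}]$. Let $D_a^*$ be the set of these matrices over all predictors, and $\widehat D_a$ the set over derived predictors. Both are convex and compact, being continuous linear images of weak-$*$ compact convex sets of decision rules.

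A predictor satisfies equalized odds exactly when all the $\gamma_a(Z)$ equal one matrix, with columns $x_1,\dots,x_n$ say. Its utility is then
\[
1-\E\ell(Z,Y)=\sum_j\ip{u_j}{x_j}\,,\qquad\text{where } u_{j,y}=\Pr\{Y=y\}\,(1-\ell(j,y))\,.
\]
Let $U^*$ and $\Uhat$ be the maximal utilities over $\bigcap_aD_a^*$ and $\bigcap_a\widehat D_a$. Both intersections contain the constant predictors, and $\gap(\Rhat)=U^*-\Uhat$.

From now on $Y^*$ is an optimal equalized odds predictor and $x_j^*$ are its columns. They are nonnegative and sum to~$\one$. Since they are the same in every group, any vectors $v_{aj}\in\R^k$ satisfy
\begin{equation}\label{eq:split}
\sum_a\E_a\ip{v_{aY^*}}{\xi^*}=\sum_j\Big\langle\sum_av_{aj},\,x_j^*\Big\rangle\,.
\end{equation}

\begin{lemma}\label{lem:dual}
For every $\eta>0$ there are polytopes $K_1,\dots,K_m\subset\R^k$ such that every $u_j$ lies in $K_1+\dots+K_m$ and $\sum_a\Vhat_a(K_a)\le\Uhat+\eta$.
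\end{lemma}
\begin{proof}
Let $u$ be the matrix with columns $u_j$. Using entrywise inner products and norms, let $F(T)$ be the maximum of
\[
\ip{u}{x^1}-T\sum_{a\ge2}\|x^a-x^1\|_1
\]
over $x^1\in\widehat D_1,\dots,x^m\in\widehat D_m$. By compactness, $F(T)\to\Uhat$ as $T\to\infty$. Fix $T$ with $F(T)\le\Uhat+\eta$.

We have $-T\|x^a-x^1\|_1=\min_{\|w^a\|_\infty\le T}\ip{w^a}{x^a-x^1}$. So the minimax theorem gives matrices $w^2,\dots,w^m$ for which, with $w^1=u-\sum_{a\ge2}w^a$,
\[
F(T)=\sum_a\max_{x\in\widehat D_a}\ip{w^a}{x}\,.
\]
Let $K_a$ be the convex hull of the columns of $w^a$. The $a$th maximum is $\Vhat_a(K_a)$, and the $j$th columns sum to~$u_j$.
\end{proof}

The lemma gives no control over the size of the shares $K_a$, and passing from $\Vhat_a$ to $V_a^*$ costs up to $\delta\osc(K_a)$ in each group. This is why we need to trim them.

\subsection{Trimming with two classes}

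In the plane, trimming is free.

\begin{lemma}\label{lem:plane}
Let $k=2$, and let $K_a$ be polytopes whose sum contains every $u_j$. There are $v_{aj}\in K_a$ such that $\sum_av_{aj}\ge u_j$ coordinatewise for all $j$, and $\sum_a\osc(\conv\{v_{aj}\colon j\in[n]\})\le1$.
\end{lemma}
\begin{proof}
The Pareto frontier of a sum of polygons is obtained by concatenating the edges of their Pareto frontiers in order of slope. So there are continuous paths $f_a\colon[0,1]\to K_a$, with coordinate $0$ nonincreasing and coordinate $1$ nondecreasing, whose sum $f$ covers the frontier of $\sum_aK_a$.

Let $t_j$ be the last $t$ with $f(t)_0\ge u_{j,0}$, and let $s_j$ be the first $t$ with $f(t)_1\ge u_{j,1}$. Some point of the frontier dominates $u_j$, so $s_j\le t_j$ and $f\ge u_j$ on $[s_j,t_j]$. Let $i$ minimize $t_i$ and let $l$ maximize $s_l$. If $s_l\le t_i$, take $v_{aj}=f_a(t_i)$ for all $j$.

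Otherwise every interval $[s_j,t_j]$ meets $[t_i,s_l]$, and we take $v_{aj}=f_a(t)$ for a common point $t$ of the two. Since $t_i<1$ and $s_l>0$, continuity gives $f(t_i)_0=u_{i,0}$ and $f(s_l)_1=u_{l,1}$. By monotonicity, the sum of the oscillations is at most
\[
\big(f(t_i)_0-f(s_l)_0\big)+\big(f(s_l)_1-f(t_i)_1\big)\le(u_{i,0}-u_{l,0})+(u_{l,1}-u_{i,1})\le1\,.\qedhere
\]
\end{proof}

\subsection{Trimming with many classes}

In higher dimension we use polytope approximation.

\begin{theorem}[Nasz\'odi, Nazarov and Ryabogin~\cite{NNR20}]\label{thm:nnr}
There is an absolute constant $C_0\ge2$ with the following property. Let $d\ge1$ and $0<\lambda<1/2$, and let $Q$ be a nonempty compact convex set of dimension at most $d$, with centroid $c$. Then some polytope $P$ with at most $C_0^d\lambda^{-(d-1)/2}$ vertices satisfies $(1-\lambda)Q+\lambda c\subseteq P\subseteq Q$.
\end{theorem}

The theorem is stated in~\cite{NNR20} for full-dimensional sets. The form above follows by working in the affine hull of~$Q$.

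Approximating all of $\sum_aK_a$ would take about $\lambda^{-(k-1)/2}$ vertices, which is too many for the sharp rate. The next lemma shows that it suffices to approximate a single slice. An exchange argument then handles everything below the slice. Define the \emph{height} of a vector by $z(w)=-\ip{w}{\one}$, and put
\[
N_\lambda=C_0^{k-1}\lambda^{-(k-2)/2}\quad\text{for }0<\lambda<1/2\,,\qquad N_0=\min\{m,n\}\,.
\]

\begin{lemma}[Trimming]\label{lem:trim}
Let $K_1,\dots,K_m\subset\R^k$ be polytopes on which $z\ge0$. Let $q_1,\dots,q_n\in\sum_aK_a$, and put $H=\max_jz(q_j)$. For every $\lambda\in[0,1/2)$ there are a point $c$ of height $H$ and vectors $v_{aj}\in K_a$ such that
\[
\sum_av_{aj}=(1-\lambda)q_j+\lambda c\quad\text{for all }j\,,\qquad\text{and}\qquad\sum_a\max_jz(v_{aj})\le N_\lambda H\,.
\]
\end{lemma}
\begin{proof}
For $\lambda=0$ any decomposition of the $q_j$ works, because each $z(v_{aj})$ lies in $[0,H]$ and these numbers sum to at most $nH$.

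Let $\lambda>0$. The slice $Q=\{w\in\sum_aK_a\colon z(w)=H\}$ is nonempty and has dimension at most $k-1$. Take $c$ and $P$ from Theorem~\ref{thm:nnr}. Write each vertex of $P$ as a sum of one point from each $K_a$, and let $L_a$ be the largest height of a point of $K_a$ so used. Heights are nonnegative and add up to $H$ for each vertex, so $\sum_aL_a\le N_\lambda H$. The compact convex set
\[
K'=\sum_a\{w\in K_a\colon z(w)\le L_a\}
\]
contains $P$. It remains to show that it contains each point $(1-\lambda)q_j+\lambda c$.

We first claim that
\begin{equation}\label{eq:exchange}
q_j+P\subseteq K'+Q\,.
\end{equation}
Write $q_j=\sum_a\alpha_a$ with $\alpha_a\in K_a$. Write a given $\beta\in P$ as $\sum_a\beta_a$ with $\beta_a\in K_a$ and $z(\beta_a)\le L_a$. For $t\in[0,1]$ set
\[
w_a(t)=\begin{cases}\beta_a&\text{if }z(\alpha_a)>z(\beta_a),\\(1-t)\alpha_a+t\beta_a&\text{otherwise.}\end{cases}
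\]
In both cases $z(w_a(t))\le z(\beta_a)$, so $w(t)=\sum_aw_a(t)$ lies in $K'$. The height of $w(0)$ is at most $z(q_j)$, and the height of $w(1)=\beta$ is $H\ge z(q_j)$. Choose $t$ with $z(w(t))=z(q_j)$. Each remainder $\alpha_a+\beta_a-w_a(t)$ lies on the segment from $\alpha_a$ to $\beta_a$, hence in $K_a$. The sum of the remainders has height $H$, so it lies in $Q$. This proves~\eqref{eq:exchange}.

Now fix $x\in\R^k$ and write $h(S)=\max_{w\in S}\ip{w-c}{x}$. By~\eqref{eq:exchange}, $\ip{q_j-c}{x}\le h(K')+h(Q)-h(P)$. We also know that $(1-\lambda)h(Q)\le h(P)\le h(K')$. Therefore
\[
(1-\lambda)\ip{q_j-c}{x}\le(1-\lambda)h(K')+\lambda h(P)\le h(K')\,.
\]
As this holds for every $x$, the point $c+(1-\lambda)(q_j-c)$ belongs to $K'$.
\end{proof}

\section{Near optimality}

We begin with the setting of~\eqref{eq:hps}.

\begin{theorem}[Two classes]\label{thm:binary}
If $k=2$, then for any numbers of groups and decisions,
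\[
\gap(\Rhat)\le\delta\le\min\{\dK(\Rhat,R^*),\,\eps_1\}\,.
\]
For binary decisions, this remains true with equal opportunity in place of equalized odds.
\end{theorem}
\begin{proof}
The second inequality is Lemma~\ref{lem:compare}. Take $K_a$ from Lemma~\ref{lem:dual} and $v_{aj}$ from Lemma~\ref{lem:plane}, and let $K_a'=\conv\{v_{aj}\colon j\in[n]\}\subseteq K_a$. By~\eqref{eq:split} and $x_j^*\ge0$,
\[
U^*\le\sum_a\E_a\ip{v_{aY^*}}{\xi^*}\le\sum_aV_a^*(K_a')\le\sum_a\Vhat_a(K_a')+\delta\le\Uhat+\eta+\delta\,.
\]
Let $\eta\to0$.

Equal opportunity is preserved by exchanging the two decisions, so for that claim we may assume $\ell(1,1)\le\ell(0,1)$. We may also assume $\ell(0,0)\le\ell(1,0)$, since otherwise the constant predictor $1$ is optimal. Let an optimal equal opportunity predictor have false and true positive rates $(f_a,t)$ in group~$a$.

The pairs of rates achievable in group $a$ form a compact convex set with support function $w\mapsto V_a^*(\conv\{0,w\})$. For derived predictors the same holds with $\Vhat_a$. The first function exceeds the second by at most $\delta\|w\|_1$. Hence some derived predictor has rates within $\delta$ of $(f_a,t)$ in each coordinate. By turning positive decisions into negative ones at random, we lower its true positive rate to exactly $\max\{t-\delta,0\}$ in every group, without raising any false positive rate. The expected loss given each pair $(a,y)$ then exceeds that of the optimal predictor by at most~$\delta$.
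\end{proof}

The proof of $\gap(\Rhat)\le\delta\le\dK$ does not use that $\Rhat$ is a function of $(X,A)$. So, like~\eqref{eq:hps}, this bound applies to any random variable in $[0,1]$.

We can now state the main result. Let
\[
\theta=\frac{2p}{2p+k-2}\,,
\]
with $\theta=1$ when $p=\infty$.

\begin{theorem}[Near optimality]\label{thm:main}
There is an absolute constant $C$ such that for every distribution, score and loss, and every $p\in[1,\infty]$,
\begin{align}
\gap(\Rhat)&\le C\min\big\{(\kappa\delta)^{2/k},\ \min\{km,n\}\,\kappa\delta\big\}\,,\label{eq:main-delta}\\
\gap(\Rhat)&\le C\min\big\{(k\kappa\eps_p)^{\theta},\ \min\{m,n\}^{1/p}\,k\kappa\eps_p\big\}\,.\label{eq:main-p}
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The gap is at most $1$ and $\delta\le\eps_p$, so by taking $C\ge4$ we may assume $\kappa\delta\le1/4$. We may also assume that the gap is positive. Fix $0<\eta<\gap(\Rhat)$, so that $\Uhat+\eta\le1$, and take $K_a$ from Lemma~\ref{lem:dual}.

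\medskip\noindent\emph{Centering the shares.}
Let $b_a$ maximize $\ip{w}{\one}$ over $K_a$, and put $b=\sum_ab_a$ and $B=\ip{b}{\one}$. Replace $K_a$ by $K_a-b_a$. Now $0\in K_a$, the height is nonnegative on $K_a$, and the points $q_j=u_j-b$ lie in $\sum_aK_a$. Put $g_a=\Vhat_a(K_a)\ge0$ and $G=\sum_ag_a$. The translation lowered $\Vhat_a$ by $\ip{b_a}{\one}$, so
\begin{equation}\label{eq:budget}
B+G\le\Uhat+\eta\le1\,.
\end{equation}
Since $u_j\ge0$, the number $H=\max_jz(q_j)$ satisfies $0\le H\le B$. In particular $G+H\le1$.

\medskip\noindent\emph{Height controls size.}
Let $w\in K_a$, and let $w'$ be an equivalent vector of least $\ell_1$ norm. The definition of $\delta$, applied to $\conv\{0,w'\}$, gives $\E_a\max\{0,\ip{w}{\xi^*}\}\le g_a+\delta\|w\|_{(a)}$. Since $|s|=2\max\{0,s\}-s$ and $\E_a\ip{w}{\xi^*}=-z(w)$, we get
\[
\|w\|_{(a)}\le\kappa\,\E_a|\ip{w}{\xi^*}|\le\kappa\big(2g_a+z(w)\big)+2\kappa\delta\|w\|_{(a)}\,.
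\]
As $\kappa\delta\le1/4$, this yields
\begin{equation}\label{eq:size}
\|w\|_{(a)}\le2\kappa\big(2g_a+z(w)\big)\qquad\text{for all }w\in K_a\,.
\end{equation}

\medskip\noindent\emph{Trimming.}
Fix $\lambda\in[0,1/2)$ and take $c$ and $v_{aj}$ from Lemma~\ref{lem:trim}. With $L_a=\max_jz(v_{aj})$ we have
\begin{equation}\label{eq:heights}
\sum_aL_a\le N_\lambda H\,,\qquad\sum_az(v_{aj})\le H\quad\text{for all }j\,.
\end{equation}
Let $\rho_a=\E_a\ip{v_{aY^*}}{\xi^*}-g_a$. By~\eqref{eq:split} and $\sum_jx_j^*=\one$,
\[
G+\sum_a\rho_a=(1-\lambda)(U^*-B)-\lambda H\ge(1-\lambda)U^*-B\,.
\]
Together with~\eqref{eq:budget} and $U^*\le1$, this gives
\begin{equation}\label{eq:master}
\gap(\Rhat)\le\eta+\lambda+\sum_a\rho_a\,.
\end{equation}

\medskip\noindent\emph{The bound in terms of $\delta$.}
Replace each $v_{aj}$ by an equivalent vector of least $\ell_1$ norm, and let $K_a'$ be the convex hull of these $n$ vectors. Then $\Vhat_a(K_a')\le g_a$, so
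\[
\rho_a\le V_a^*(K_a')-\Vhat_a(K_a')\le\delta\osc(K_a')\,.
\]
The oscillation is at most $2k\max_j\|v_{aj}\|_{(a)}$, and it is also at most $\sum_j\|v_{aj}\|_{(a)}$. By~\eqref{eq:size} and~\eqref{eq:heights}, these two estimates give
\begin{equation}\label{eq:rho-delta}
\sum_a\rho_a\le4k\kappa\delta\,(2G+N_\lambda H)\le8kN_\lambda\kappa\delta\,,\qquad
\sum_a\rho_a\le2n\kappa\delta\,(2G+H)\le4n\kappa\delta\,.
\end{equation}

\medskip\noindent\emph{The bound in terms of $\eps_p$.}
Since $v_{aY^*}\in K_a$, we have $\E_a\ip{v_{aY^*}}{\xihat}\le g_a$. Hence
\[
\rho_a\le\E_a\ip{v_{aY^*}}{\xi^*-\xihat}\le\E_a\big[\|v_{aY^*}\|_{(a)}\,\|\xi^*-\xihat\|_\infty\big]\,.
\]
With $\zeta_y=\Rhat_y/\pi_{Ay}$ we have $\xihat-\zeta=\E[\xi^*-\zeta\mid\Rhat,A]$. By Jensen's inequality and the triangle inequality, $\|\xi^*-\xihat\|_\infty$ therefore has $L_p$ norm at most $2\eps_p$ in each group.

Let $\mu_a=\E_az(v_{aY^*})$. A variable with values in $[0,L_a]$ and mean $\mu_a$ has norm at most $L_a^{1/p}\mu_a^{1-1/p}$ for the exponent conjugate to~$p$. So~\eqref{eq:size} and H\"older's inequality give
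\[
\rho_a\le4\kappa\eps_p\big(2g_a+L_a^{1/p}\mu_a^{1-1/p}\big)\,.
\]
Because $Y^*$ satisfies equalized odds, $\Pr\{Y^*=j\mid A=a\}=\sum_y\pi_{ay}x^*_{j,y}\le\ip{\one}{x_j^*}$ in every group. By~\eqref{eq:heights} it follows that $\sum_a\mu_a\le H\sum_j\ip{\one}{x_j^*}=kH$. Applying H\"older's inequality to the sum over groups,
\begin{equation}\label{eq:rho-p}
\sum_a\rho_a\le4\kappa\eps_p\big(2G+kN_\lambda^{1/p}H\big)\le4kN_\lambda^{1/p}\kappa\eps_p\,.
\end{equation}

\medskip\noindent\emph{Choosing $\lambda$.}
Insert~\eqref{eq:rho-delta} or~\eqref{eq:rho-p} in~\eqref{eq:master} and let $\eta\to0$. The choice $\lambda=0$ gives the linear bounds in~\eqref{eq:main-delta} and~\eqref{eq:main-p}, and in particular settles the case of zero error. For $0<\lambda<1/2$ we obtain
\[
\gap(\Rhat)\le\lambda+t\,C_0^{(k-1)/p}\lambda^{-(k-2)/(2p)}\,,
\]
where either $t=4k\kappa\eps_p$, or $p=1$ and $t=8k\kappa\delta$. The two terms are equal at $\lambda=(tC_0^{(k-1)/p})^\theta$. For this value $\gap(\Rhat)\le2\lambda$, an inequality that holds trivially if $\lambda\ge1/2$. Since $(k-1)\theta/p\le2$, we conclude that $\gap(\Rhat)\le2C_0^2t^\theta$. This proves~\eqref{eq:main-p}. It also proves~\eqref{eq:main-delta}, because $\theta=2/k$ when $p=1$ and $(8k)^{2/k}\le16$.
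\end{proof}

\section{Limits of post-processing}

We next ask whether these bounds can be improved. Two simple scenarios settle the binary constant and the dependence on $k$ in classification. In both, $Y$ is uniform and independent of $A$, the features reveal $Y$, and the loss is the zero-one loss. Thus $\kappa=1$ and the optimal equalized odds predictor has loss~$0$. We write $e_i$ for the standard basis vectors.

\paragraph{Scenario I}
Let $k=2$, and let $\Rhat$ be $Y$ flipped with probability $\eps\le1/2$. Then $\dK(\Rhat,R^*)=\eps$, and every derived predictor errs with probability at least $\eps$. So the constant in Theorem~\ref{thm:binary} is optimal.

\paragraph{Scenario II}
Let $m=n=k$. In group $a$, let $\Rhat=e_a$ with probability $\eps$, and $\Rhat=e_Y$ otherwise. Acting as if the score were correct shows that $\delta\le\eps$. Let $(c_{yj})$ be the confusion matrix of a derived equalized odds predictor. In group $a$, label $a$ always produces the score $e_a$, so this score leads to decision $a$ with probability $c_{aa}$. Hence $c_{ya}\ge\eps c_{aa}$ for all $y\ne a$. Summing all entries gives $k\ge(1+(k-1)\eps)\sum_ac_{aa}$, and so
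\[
\gap(\Rhat)\ge\frac{(k-1)\eps}{1+(k-1)\eps}\,.
\]
The factor $k$ in the bound $Ck\kappa\delta$ for classification is therefore necessary.

\subsection{Tightness of the rate}

With three or more classes, every regime of Theorem~\ref{thm:main} occurs. This is so even if all groups have the same base rates and the score is calibrated in each group, meaning that $\Pr\{Y=y\mid\Rhat,A\}=\Rhat_y$.

\begin{theorem}[Tightness]\label{thm:lower}
For each $k\ge3$ there are $c_k,\kappa_k>0$ with the following property. For all $m,n\ge2$, $p\in[1,\infty]$, $\bar\kappa\ge\kappa_k$ and $\eps>0$, there are a distribution with $\kappa\le\bar\kappa$, a score with $\delta\le\eps_p\le\eps$, and a loss, such that
\[
\gap(\Rhat)\ge c_k\min\big\{1,\ \min\{m,n\}^{1/p}\,\bar\kappa\eps,\ (\bar\kappa\eps)^\theta\big\}\,.
\]
Moreover, $Y$ is independent of $A$, every label has probability at least $1/(2k)$, and the score is calibrated in each group.
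\end{theorem}

For fixed $k$ this matches~\eqref{eq:main-p}, and with $p=1$ it matches~\eqref{eq:main-delta}. Taking $\bar\kappa$ of order $1/\eps$ shows that the condition number cannot be dropped. With three classes, two groups and two decisions, an arbitrarily small uniform error can cause a constant gap.

The construction places the posteriors of a fair predictor on a paraboloid. In group $a$, the score moves only the $a$th of these points inward, which is a small error. Equalized odds then forces all of the points inward in every group.

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

Put $r=k-2$ and $d=k-1$. We use $N\ge2$ groups and $N$ decisions, where $N\le\min\{m,n\}$ is chosen at the end. Any further groups and decisions are copies of the first, which changes nothing below.

\medskip\noindent\emph{The points.}
Choose $s_1,\dots,s_N\in\R^r$, those of odd index in the ball of radius $1/4$ around $\frac34e_1$ and those of even index in the ball of radius $1/4$ around $-\frac34e_1$. Using a grid, we can make all pairwise distances at least $\Delta=c'N^{-1/r}$, where $0<c'\le1/2$ depends only on $k$. Points of opposite parity are at distance at least~$1$. Define points of $\R^d$ and affine functions on $\R^d=\R^r\times\R$ by
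\[
o_j=(s_j,\|s_j\|_2^2)\,,\qquad\phi_j(s,h)=h-2\ip{s_j}{s}+\|s_j\|_2^2\,.
\]
Then $\phi_j(o_i)=\|s_i-s_j\|_2^2$. Fix parameters $0<\lambda\le\Delta^2$ and $\tau\ge1$.

\medskip\noindent\emph{The distribution.}
Let $A$ and $J$ be independent and uniform on $[N]$. In group $a$, fix an index $a'$ of parity opposite to $a$, and define $W\in\R^d$ as follows. If $J$ has the parity of $a$, let $W=o_J$. Otherwise toss a fair coin.
\begin{itemize}
\item On heads, let $W$ be uniform among the $2d$ points $o_J\pm e_i/4$.
\item On tails, let $W=o_J$ if $J\ne a'$. If $J=a'$, let $W=o_J\pm(o_a+5\lambda e_d-o_J)$ with a uniform sign.
\end{itemize}
Then $\E[W\mid J,A]=o_J$ and $\|W\|_\infty\le5$. Let $X=(J,W)$, and draw $Y$ according to $R^*=\Psi(W)$, where
\[
\Psi(W)=\frac{\one}{k}+\beta\Big(W_1,\dots,W_r,\ \frac{W_d}{\tau},\ -W_1-\dots-W_r-\frac{W_d}{\tau}\Big)\,,\qquad\beta=\frac1{10k^2}\,.
\]
This is a probability vector with entries at least $1/(2k)$. Since $\Psi$ is affine, $(J,Y)$ is independent of~$A$. In particular, the predictor $J$ satisfies equalized odds.

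\medskip\noindent\emph{The score.}
In group $a$, the event $J=a$ has probability $1/N$, and on it $W=o_a$. The event that $J=a'$ and $W=o_a+5\lambda e_d$ has probability $1/(4N)$. On the union of the two, let $\What=o_a+\lambda e_d$, which is the conditional mean of $W$ there. Elsewhere let $\What=W$. Put $\Rhat=\Psi(\What)$.

We have $\E[W\mid\What,A]=\What$, so the score is calibrated in each group. The vectors $W$ and $\What$ differ only in the last coordinate, by at most $4\lambda$, and with probability $5/(4N)$. Hence
\begin{equation}\label{eq:lower-error}
\eps_p\le2k\beta\cdot\frac{4\lambda}{\tau}\Big(\frac5{4N}\Big)^{1/p}\le\frac{\lambda}{\tau N^{1/p}}\,.
\end{equation}
The key property of the score is that
\begin{equation}\label{eq:wall}
\phi_a(\What)\ge\lambda\qquad\text{throughout group }a\,.
\end{equation}
Indeed, the value is $\lambda$ at $o_a+\lambda e_d$, and at least $\Delta^2$ at each $o_j$ with $j\ne a$. On heads it is at least $1-2/4$, because the linear coefficients of $\phi_a$ are at most $2$ in absolute value. At the remaining point $2o_{a'}-o_a-5\lambda e_d$ it is at least $2-5\lambda$. All these values are at least $\lambda$, since $\lambda\le\Delta^2\le1/4$.

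\medskip\noindent\emph{The condition number.}
Given $w\in\R^k$, put $\omega_y=w_y/\pi_{ay}$ and write $\ip{w}{\xi^*}=\alpha_0+\ip{\alpha}{W}$. Here $\alpha_0$ is the average of the $\omega_y$, while $\alpha_i=\beta(\omega_i-\omega_k)$ for $i\le r$ and $\alpha_d=\beta(\omega_d-\omega_k)/\tau$. Thus
\[
\|w\|_1\le\|\omega\|_\infty\le|\alpha_0|+2\tau\|\alpha\|_1/\beta\,.
\]
With probability at least $1/6$ the coin is tossed and shows heads. Given this event and $J$, the mean of $|\ip{w}{\xi^*}|$ is
\[
\frac1d\sum_{i=1}^d\max\big\{|\alpha_0+\ip{\alpha}{o_J}|,\ |\alpha_i|/4\big\}\ge\max\big\{|\alpha_0|-\|\alpha\|_1,\ \|\alpha\|_1/(4d)\big\}\ge\frac{|\alpha_0|+\|\alpha\|_1}{8d+1}\,.
\]
So $\kappa\le\kappa_k\tau$ for a constant $\kappa_k\ge1$ depending only on~$k$.

\medskip\noindent\emph{The loss.}
The map $\Psi$ is an affine bijection from $\R^d$ to the vectors with coordinate sum~$1$. Let $T=\Psi^{-1}(e_Y)$, a function of $Y$ with $\E[T\mid X,A]=W$. Its first $r$ coordinates form a vector $S(Y)$ that depends neither on $\tau$ nor on $N$. So for some $c''>0$ depending only on $k$, the loss
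\[
\ell(j,y)=c''\|s_j-S(y)\|_2^2
\]
takes values in $[0,1]$. It differs from $c''\phi_j(T)$ by a function of the label alone, so we may compare predictors $Z$ by $c''\,\E\phi_Z(T)$. The predictor $J$ achieves $\E\phi_J(T)=\E\phi_J(o_J)=0$.

Now let $Z$ be a derived equalized odds predictor. Since $Y$ is independent of $A$, so is the pair $(Z,Y)$. We may therefore evaluate the contribution of decision $j$ inside group~$j$. By calibration and~\eqref{eq:wall},
\[
\E\big[\phi_j(T)\ind\{Z=j\}\big]=\E_j\big[\phi_j(T)\ind\{Z=j\}\big]=\E_j\big[\phi_j(\What)\ind\{Z=j\}\big]\ge\lambda\Pr\{Z=j\}\,.
\]
Summing over $j$ gives $\gap(\Rhat)\ge c''\lambda$.

\medskip\noindent\emph{The parameters.}
With $M=\min\{m,n\}$, set
\[
\tau=\bar\kappa/\kappa_k\,,\quad\Lambda=\min\{1,\,M^{1/p}\tau\eps,\,(\tau\eps)^\theta\}\,,\quad N=\min\{M,\lceil2\Lambda^{-r/2}\rceil\}\,,\quad\lambda=(c'/3)^2\Lambda\,.
\]
Then $2\le N\le3\Lambda^{-r/2}$, so $\lambda\le\Delta^2$ as required. If $N=M$, then $\Lambda N^{-1/p}\le\tau\eps$ by the definition of $\Lambda$. Otherwise $\Lambda N^{-1/p}\le\Lambda^{1+r/(2p)}=\Lambda^{1/\theta}\le\tau\eps$. In both cases~\eqref{eq:lower-error} gives $\eps_p\le\eps$. Finally $\kappa\le\bar\kappa$ and $\gap(\Rhat)\ge c''(c'/3)^2\Lambda$, which proves the theorem.\qed

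\section{Case study: probability forecasts}

The decisions in the last proof were chosen to suit the error level. We now show that the exponent also appears for one fixed and familiar task. The decision is a probability vector $q$, and the loss is the Brier loss $\ell(q,y)=\frac12\|q-e_y\|_2^2$.

\begin{proposition}\label{prop:brier}
Let $k\ge3$, $p\in[1,\infty]$ and $0<\eps\le1$. There are a distribution with finitely many groups and $\kappa=O_k(1)$, and a score with $\eps_p\le\eps$, whose gap under the Brier loss is $\Omega_k(\eps^\theta)$. The labels are uniform in each group.
\end{proposition}
\begin{proof}
Fix $0<\lambda\le1/4$ and work in the subspace $\one^\perp$, of dimension $k-1$. Index the groups by a finite set of unit vectors $a$ such that $\max_a\ip{a}{x}\ge(1-\lambda/2)\|x\|_2$ for all $x\in\one^\perp$. Let $S$ be a uniform unit vector independent of $A$. The cap $\Gamma_a$ of unit vectors $s$ with $\ip{a}{s}>1-\lambda$ has probability $O_k(\lambda^{(k-2)/2})$.

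In group $a$, let $W=S$ unless $-S\in\Gamma_a$. In that case let $W$ be $-(1-3\lambda)S$ or $(3-3\lambda)S$ with equal probability. Then $\E[W\mid S,A]=S$. Put $X=(S,W)$ and $R^*=\one/k+W/(3k)$, so that $(S,Y)$ is independent of $A$ and $Y$ is uniform. By Jensen's inequality, $\E_a|\ip{w}{\xi^*}|\ge\E|\ip{w}{\one+S/3}|$. The right side is a norm depending only on $k$, so $\kappa=O_k(1)$.

For $s\in\Gamma_a$, the values $W=s$ and $W=(1-3\lambda)s$ occur with densities in the ratio $2:1$. Replace both by their weighted mean $\What=(1-\lambda)s$, and let $\What=W$ elsewhere. Then $\E[W\mid\What,A]=\What$, and $\ip{a}{\What}\le1-\lambda$ throughout group~$a$. The score $\Rhat=\one/k+\What/(3k)$ has
\[
\eps_p=O_k\big(\lambda^{1+(k-2)/(2p)}\big)=O_k(\lambda^{1/\theta})\,.
\]

For a forecast $Z$, write $\E[e_Y\mid Z]=\one/k+\overline W/(3k)$. Its expected loss is at least
\[
\frac12\Big(1-\frac1k\Big)-\frac{\E\|\overline W\|_2^2}{18k^2}\,,
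\]
with equality if $Z=\E[e_Y\mid Z]$. The forecast $\one/k+S/(3k)$ satisfies equalized odds and attains equality with $\|\overline W\|_2=1$.

If $Z$ is derived and satisfies equalized odds, then $(Z,Y)$ is independent of $A$. So $\overline W=\E_a[\What\mid Z]$ almost surely for every $a$. Hence $\ip{a}{\overline W}\le1-\lambda$ for every $a$, and
\[
\|\overline W\|_2\le\frac{1-\lambda}{1-\lambda/2}\le1-\frac\lambda2\,.
\]
The gap is thus at least $\lambda/(36k^2)$. Take $\lambda$ to be a sufficiently small multiple of $\eps^\theta$.
\end{proof}

The case $p=2$ has a direct reading. Suppose a forecaster is trained to excess squared loss $\mathcal E$ in every group, with $k$, $\kappa$ and the inverse base rates bounded. After the best adjustment for equalized odds, its excess over the best fair forecaster is $O(\mathcal E^{2/(k+2)})$, and for $k\ge3$ this order is attained.

\section{Conclusions}

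We extended the near optimality theorem for equalized odds to any numbers of classes, groups and decisions, and showed that the resulting rates are sharp for each fixed number of classes. The results suggest a few guidelines.

\paragraph{Two classes are special.}
For a binary target, the gap never exceeds the deficiency of the score in its worst group. From three classes on, one must also ask how well the classes can be told apart.

\paragraph{Errors in different groups accumulate.}
A derived predictor inherits the weaknesses of the score in all groups at once. With many groups and many decisions, errors in different places add up, and the exponent drops from $1$ to $2/k$. If either the groups or the decisions are few, the rate stays linear.

\paragraph{Uniform accuracy is worth more.}
The exponent $2p/(2p+k-2)$ rises to $1$ as $p$ grows. For a score that is accurate for every individual, the gap is linear in the error, whatever the numbers of groups and decisions.

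\paragraph{What remains open.}
Our bounds match up to factors depending on $k$, and we have not determined those factors in general. We have also left aside the cost of estimating the adjustment from a sample.

\begin{thebibliography}{WGOS17}

\bibitem[BI75]{BI75}
E.~Bronshtein and L.~Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16:852--853, 1975.

\bibitem[Bla53]{Bla53}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24:265--272, 1953.

\bibitem[BR14]{BR14}
N.~Bertschinger and J.~Rauh. The Blackwell relation defines no lattice. In \emph{IEEE International Symposium on Information Theory}, 2014.

\bibitem[CHT25]{CHT25}
E.~Chzhen, M.~Hebiri and G.~Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.

\bibitem[Dud74]{Dud74}
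R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem[HPS16]{HPS16}
M.~Hardt, E.~Price and N.~Srebro. Equality of opportunity in supervised learning. arXiv:1610.02413, 2016.

\bibitem[HZ24]{HZ24}
X.~Hou and L.~Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477, 2024.

\bibitem[LC64]{LC64}
L.~Le~Cam. Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics}, 35:1419--1455, 1964.

\bibitem[NNR20]{NNR20}
M.~Nasz\'odi, F.~Nazarov and D.~Ryabogin. Fine approximation of convex bodies by polytopes. \emph{American Journal of Mathematics}, 142, 2020. arXiv:1705.01867.

\bibitem[PL22]{PL22}
P.~Putzel and S.~Lee. Blackbox post-processing for multiclass fairness. arXiv:2201.04461, 2022.

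\bibitem[Tor91]{Tor91}
E.~Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.

\bibitem[WGOS17]{WGOS17}
B.~Woodworth, S.~Gunasekar, M.~I. Ohannessian and N.~Srebro. Learning non-discriminatory predictors. In \emph{Conference on Learning Theory}, 2017. arXiv:1702.06081.

\bibitem[XYZ23]{XYZ23}
R.~Xian, L.~Yin and H.~Zhao. Fair and optimal classification via post-processing. In \emph{International Conference on Machine Learning}, 2023. arXiv:2211.01528.

\bibitem[XZ24]{XZ24}
R.~Xian and H.~Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.

\bibitem[ZLF$^+$26]{ZLF26}
L.~Zhang, Y.~Li, X.~Feng, J.~Zhang, F.~Yu and C.~Chen. Demystifying the optimal fair classifier in multi-class classification. In \emph{International Conference on Machine Learning}, 2026. arXiv:2606.00656.

\end{thebibliography}

\end{document}
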